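# One average, the whole regression: the exact price of conditional inference for a new population

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for a new population is most relevant when it is valid given the attributes observed in that population. Jin and Rothenhäusler obtained such intervals, with length of order $n^{-1/2}$, from a consistent estimate of a regression function. Marginal validity needs no such estimate, so one might hope that a better method could avoid it.

We prove that it cannot be avoided in any model. Every conditionally valid interval method can be converted, as a black box, into an estimator of the entire regression function. Suppose that conditional coverage may fail for a fraction $\delta$ of the new populations of size $m$, where $1\ll\log(1/\delta)\ll m\lesssim n$. For an arbitrary model with a bounded response, the shortest possible half-length is then
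$$\big(\sqrt{\nu}+o(1)\big)\sqrt{2\log(1/\delta)/m},$$
where $\nu$ is the limiting minimax regression risk of the model.

For general asymptotically linear parameters, we deduce that uniformly valid conditional inference at rate $n^{-1/2}$ is possible if and only if the relevant regression function is uniformly learnable. The same criterion decides when a randomized trial can be analyzed given its covariates and realized assignment. For Hölder classes we find the minimax length, which has a phase transition in $\delta$.

## 1 Introduction

Statistical conclusions are often applied to units other than those they were obtained from. A hospital may know the outcomes of past patients and want the average outcome of the patients now on its waiting list. An interval that is correct on average over all possible waiting lists can be badly wrong for this one. The conditionality principle asks that coverage hold given the attributes actually observed.

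Jin and Rothenhäusler (2021, 2024) formalized this task as *transductive inference*. They showed that it costs nothing in asymptotic variance if a certain regression function is estimated consistently, and they observed undercoverage when the estimate is poor. This leaves open what conditional validity really requires. The target is a single average, and it is not evident that a guarantee for one number should require knowledge of a whole function. We show that it does, and we compute the exact exchange rate between interval length and regression error.

### 1.1 Conditional validity and learnability

We observe i.i.d. pairs $(D_1,Z_1),\dots,(D_n,Z_n)$ from a law $P$, where $Z_i$ are the attributes. We also observe independent new attributes $Z^{\rm new}=(Z_1^{\rm new},\dots,Z_m^{\rm new})$, drawn i.i.d. from the marginal $P_Z$. Let $Y\in[-1,1]$ be a response computed from $D$, and let $\mu(z)=\mathbb E[Y\mid Z=z]$. The conditional mean of the new population is
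$$\theta_m^{\rm new}=\frac1m\sum_{j=1}^m\mu(Z_j^{\rm new}).$$
Other parameters are treated in Section 3.1. A *method* $\hat C$ is a possibly randomized rule that maps the sample and $Z^{\rm new}$ to a closed interval.

**Definition 1.1.** A method is *$(\alpha,\delta)$-valid* at $P$ for a target $\theta$ if
$$\mathbb P\big\{\mathbb P(\theta\in\hat C\mid Z^{\rm new})<1-\alpha\big\}\le\delta .$$
Its *median half-length* is $\ell(\hat C,P)=\inf\{\ell\ge0:\mathbb P(|\hat C|\le2\ell)\ge1/2\}$.

The guarantee of Jin and Rothenhäusler corresponds to letting $\delta\to0$ arbitrarily slowly. Using the median makes our lower bounds stronger, because a method may be uninformative half of the time.

A *model* $\mathcal P$ is any nonempty set of laws. We compare
$$\ell^*(n,m,\delta)=\inf_{\hat C}\sup_{P\in\mathcal P}\ell(\hat C,P),\qquad R(N)=\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathbb E\|\hat\mu-\mu\|^2_{L_2(P)}.$$
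The first infimum is over methods that are $(\alpha,\delta)$-valid for $\theta_m^{\rm new}$ at every $P\in\mathcal P$. The second is over estimators based on $N$ observations. We call
$$\nu=\nu(\mathcal P)=\lim_{N\to\infty}R(N)$$
the *unlearnable variance*, and we call $\mathcal P$ *learnable* if $\nu=0$.

**Example 1.2 (Approximately linear regression).** Let $Z$ be uniform on $[0,1]^d$. Let $\mathcal P$ contain every law for which $\mu$ is within $L_2$ distance $\gamma\le1$ of an affine function. Estimating the best affine approximation gives $\nu\le\gamma^2$. Setting $Y=\pm\gamma$, with independent random signs on the cells of an arbitrarily fine partition, gives $\nu\ge\gamma^2$.

**Example 1.3 (Many strata).** Let $Z$ be uniform on $k$ strata, with no restriction on $\mu$. Assigning a random sign to each stratum shows that $R(N)\ge(1-1/k)^N\ge1-N/k$.

### 1.2 Our contributions

**A reduction from learning to conditional inference.** From any method we construct a regression estimator. At every $P$ where the method is $(\alpha,\delta)$-valid, the root mean squared error of this estimator is at most $\ell(\hat C,P)\sqrt{m/(2\log(1/\delta))}$, up to a small additive term. The result holds in finite samples and makes no reference to a model.

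**The exact price.** For every model, $m(\ell^*)^2/(2\log(1/\delta))\to\nu$ over a wide range of $n,m,\delta$. We assume no convexity, smoothness or domination, and the attribute law may be unknown.

**A necessary and sufficient condition.** For general conditional parameters with nondegenerate variance there is a dichotomy. Either the Wald interval of Jin and Rothenhäusler, with a suitable regression estimator, is uniformly conditionally valid, or no interval of length $O_P(n^{-1/2})$ is. Learnability is also necessary and sufficient in randomized trials and for predicting replications.

### 1.3 Related work

**Conditional parameters.** Abadie et al. (2014) give marginal inference for conditional parameters. The closest work is Jin and Rothenhäusler (2021, 2024), who pose the transductive problem and prove that consistent regression is sufficient. The sufficiency half of our Theorem 3.2 is a uniform version of their result.

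**The conditionality principle.** Robins and Ritov (1997) and Robins and Wasserman (2000) exhibit unrestricted models in which unconditional inference succeeds and inference conditional on ancillary attributes fails. For the problems studied here, we identify all models in which this happens at rate $n^{-1/2}$.

**Distribution-free inference.** Vovk (2012), Lei and Wasserman (2014), Barber et al. (2021) and Tibshirani et al. (2026) prove hardness of conditional coverage at one test point. Barber (2020) and Lee and Barber (2021) bound the length of marginally valid intervals for $\mu$ at one test point. These arguments construct indistinguishable alternatives within the class of all distributions, and an arbitrary model need not contain such alternatives. Lee et al. (2024) give marginal guarantees for batches of test points.

**Honest intervals.** Donoho (1994) and Armstrong and Kolesár (2018) describe optimal intervals for a fixed design, Gaussian noise and a convex class. Kuchibhotla et al. (2023) characterize the existence of honest marginal intervals, without a restriction on length.

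**Proof techniques.** We use majority votes of intervals (Gasparin and Ramdas, 2024) and reconstruction from approximate subset sums (Dinur and Nissim, 2003). We also use validation of a list built from unlabeled points (Hopkins et al., 2022) and leave-one-out symmetry (Haussler et al., 1994). What is new is that conditional validity supplies the input for such a reconstruction, and that the reconstruction attains the sharp constant.

### 1.4 Outline of the paper

- Section 2 presents the reduction and the formula for the shortest interval.
- Section 3 treats general parameters, randomized trials, replication and smooth regression functions.
- Section 4 discusses limitations. Appendices A–C contain the proofs.

### 1.5 Notation

Throughout, $\alpha\in(0,1/4)$ is fixed and $r=\log(1/\delta)$. We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the $L_2(P)$ norm, and ${\rm clip}_T$ for projection onto $[-T,T]$. An asymptotic statement holds *uniformly* over models $\mathcal P_n$ if it holds along every sequence $P_n\in\mathcal P_n$. All spaces are standard Borel. The concentration inequalities we use can be found in Boucheron et al. (2013).

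## 2 The Price of Conditional Validity

### 2.1 From intervals to regression estimators

A conditionally valid method can be run on many independent samples with the *same* new attributes. A vote among the resulting intervals lowers the error probability from $\alpha$ to about $\delta$ without increasing the length. Marginal validity does not allow this. We then list all vectors of regression values that are compatible with the voted intervals. If the list contained about $1/\delta$ well-separated vectors, their averages over a random population would be too spread out to fit in a short interval. The list can therefore be summarized by few vectors, and a validation sample can choose among them.

The construction uses an $m\times B$ array of observations. A *selection* $I\in[B]^m$ picks one cell from each row, and $Z_I$ denotes the selected attributes. We write $\mathbb P_I$ and $\mathbb E_I$ for a uniformly random selection. For $g\in\mathbb R^{m\times B}$, let
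$$\bar g(I)=\frac1m\sum_{i=1}^m g_{i,I_i},\qquad \|g\|_*^2=\frac1{mB}\sum_{i,k}g_{i,k}^2,$$
and let $g^\circ$ be $g$ with each row centered. Distances between arrays are measured in $\|\cdot\|_*$.

Given a bound $b\in(0,1]$ on $|\mu|$ and a tolerance $\epsilon\in(0,1/4)$, put $\kappa=(1-4\alpha)/10$ and
$$K=\Big\lceil\frac r{2\kappa^2}\Big\rceil,\quad J=\Big\lfloor\frac{\kappa\epsilon}{16\delta}\Big\rfloor,\quad s=\Big\lceil\frac r{\epsilon^2b^2}\Big\rceil,\quad B=\Big\lceil\frac1{\kappa^2\epsilon}+\frac s{\epsilon m}\Big\rceil.\tag{2.1}$$

**Algorithm 1** Regression from an interval method

**Input:** a method $\hat C$, a test attribute $z$, and $Kn+mB$ observations.

1. Form $K$ samples of size $n$ and an $m\times B$ array. Replace the attribute in a uniformly random cell $u$ by $z$.
2. For each selection $I$, run $\hat C$ on each sample with new attributes $Z_I$, using one independent random seed per sample. Let $C^*(Z_I)$ be the set of points lying in at least $(1-\alpha-\kappa)K$ of these intervals.
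3. Form the list $\Lambda=\{g\in[-b,b]^{m\times B}:\mathbb P_I(\bar g(I)\notin C^*(Z_I))\le2\delta/\epsilon\}$.
4. Choose $g_1\in\Lambda$. For $2\le j\le J$, choose $g_j\in\Lambda$ to maximize the distance from $g_j^\circ$ to ${\rm conv}(g_1^\circ,\dots,g_{j-1}^\circ)$. If $\Lambda$ is empty, set all $g_j=0$. Let $H={\rm conv}\{g_j^\circ\pm b\mathbf 1:j\in[J]\}$.
5. Draw a uniformly random set $V$ of $s$ cells. If $u\in V$, return $\hat\mu(z)=0$. Otherwise let $\hat h$ minimize $\sum_{v\in V}(Y_v-h_v)^2$ over $h\in H$.

**Output:** $\hat\mu(z)=\hat h_u$.

The sets $\Lambda$ and $H$ are compact. Breaking ties lexicographically makes every choice a semialgebraic, hence measurable, function of finitely many endpoints and responses.

Our main theorem bounds the risk of this estimator. It is proved in Appendix A.1. The principal case is $f=\mu$, and the extra generality is used in Section 3.1.

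**Theorem 2.1 (Conditional validity implies learning).** For every $\eta\in(0,1)$ there are constants $\epsilon$ and $A\ge1$, depending only on $(\alpha,\eta)$, with the following property. Let $n,m\ge1$, $b\in(0,1]$ and $A\le r\le m/A$. Then Algorithm 1 uses at most
$$A\,(nr+m+r/b^2)$$
observations. Suppose that $|\mu|\le b$, that $|f|\le b$, and that $\hat C$ is $(\alpha,\delta)$-valid at $P$ for $m^{-1}\sum_jf(Z_j^{\rm new})$. Then
$$\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}\le\sqrt{\frac m{2r}}\;\ell(\hat C,P)+\eta b+\|f-\mu\|.\tag{2.2}$$

**Remark 2.2.** The algorithm does not use $P$, $f$, the length, or a model. Inequality (2.2) holds separately at each law where the method happens to be valid. Theorem 2.3 shows that the factor $\sqrt{m/(2r)}$ is optimal, including its constant. Section 3.3 shows that the order $nr$ of the sample size is optimal.

### 2.2 The shortest conditionally valid interval

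The lower bound implied by Theorem 2.1 is attained by a regression-adjusted mean. The proof is in Appendix A.2.

**Theorem 2.3 (Exact price).** Let $\mathcal P$ be any model. If $r\to\infty$, $r/m\to0$ and $m/(nr)\to0$, then
$$\ell^*(n,m,\delta)=\big(\sqrt{\nu(\mathcal P)}+o(1)\big)\sqrt{\frac{2\log(1/\delta)}m}.$$

The model enters the leading term only through $\nu$, and the level $\alpha$ does not enter at all.

**Example 1.2 Revisited.** Misspecification of size $\gamma>0$ forces half-length $(\gamma+o(1))\sqrt{2\log(1/\delta)/m}$. Inflating the standard error by a constant factor cannot make the fraction of undercovered populations vanish uniformly.

**Remark 2.4 (Other guarantees).** Let $\bar Y$ be the sample mean. In every model, Chebyshev's inequality shows that $\bar Y\pm\sqrt{(1/n+1/m)/\alpha}$ covers $\theta^{\rm new}_m$ marginally. Likewise $\bar Y\pm1/\sqrt{\alpha n}$ covers $n^{-1}\sum_i\mu(Z_i)$ given $Z_1,\dots,Z_n$. The price therefore arises only when conditioning and transfer are combined.

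Jin and Rothenhäusler (2024) condition on the old attributes as well as the new ones. By Markov's inequality, $(\alpha,\delta)$-validity in that sense implies $(\alpha+t,\delta/t)$-validity in ours for every $t>0$. Our lower bounds thus apply to their guarantee too.

## 3 Applications

### 3.1 General conditional parameters

Let $\theta^0$ be a real parameter with a mean-zero influence function $\phi(D)$. Put $\varphi(z)=\mathbb E[\phi(D)\mid Z=z]$ and $\sigma^2=\mathbb E(\phi(D)-\varphi(Z))^2$. The new conditional parameter $\theta_m^{\rm new}$ is now any function of $P$ and $Z^{\rm new}$ with the expansion below. Solutions of conditional estimating equations are the standard example (Jin and Rothenhäusler, 2021). We take $m\asymp n$ and allow the model $\mathcal P_n$ to depend on $n$.

**Assumption 3.1.** The following hold uniformly over $\mathcal P_n$.

(i) $|\theta^0|\le M$ and $\mathbb E\phi(D)^4\le M^4$ for a constant $M>0$.

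(ii) An estimator $\hat\theta_n$ and the target satisfy
$$\hat\theta_n=\theta^0+\frac1n\sum_i\phi(D_i)+o_P(n^{-1/2}),\qquad\theta_m^{\rm new}=\theta^0+\frac1m\sum_j\varphi(Z_j^{\rm new})+o_P(n^{-1/2}).$$

(iii) Some estimator based on $\lfloor n/2\rfloor$ observations satisfies $\|\hat\phi-\phi\|=o_P(1)$.

The mean of a bounded response satisfies this assumption in every model. We say that $(\mathcal P_n)$ *admits conditional inference* if there are methods $\hat C_n$ such that, uniformly,
$$\mathbb P(\theta_m^{\rm new}\in\hat C_n\mid Z^{\rm new})\ge1-\alpha-o_P(1),\qquad|\hat C_n|=O_P(n^{-1/2}).\tag{3.1}$$
Let $R_n^\varphi(N)$ be the minimax value of $\mathbb E\|\hat\varphi-\varphi\|^2$ over $\mathcal P_n$ with $N$ observations.

To define the cross-fitted estimator of Jin and Rothenhäusler, split the sample into halves $\mathcal I_1,\mathcal I_2$. Let $\hat\phi^{(k)}$ and $\hat\varphi^{(k)}$ be fitted outside $\mathcal I_k$, and set
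$$\hat\theta^{\rm tr}=\hat\theta_n+\frac1n\sum_{k=1}^2\sum_{i\in\mathcal I_k}\Big\{\frac1m\sum_j\hat\varphi^{(k)}(Z_j^{\rm new})-\hat\varphi^{(k)}(Z_i)\Big\},$$
$$\hat\sigma^2=\frac1n\sum_{k=1}^2\sum_{i\in\mathcal I_k}\big\{\hat\phi^{(k)}(D_i)-\hat\varphi^{(k)}(Z_i)\big\}^2 .$$

**Theorem 3.2 (Necessary and sufficient condition).** Suppose Assumption 3.1 holds.

(a) If $(\mathcal P_n)$ admits conditional inference, then $R_n^\varphi(N_n)\to0$ whenever $N_n/n\to\infty$.

(b) If $R_n^\varphi(\lfloor n/2\rfloor)\to0$, then $(\mathcal P_n)$ admits conditional inference. Suppose also that $\sigma$ is bounded away from zero and that the $\hat\varphi^{(k)}$ have uniformly vanishing risk. Then, uniformly, $\hat\sigma-\sigma=o_P(1)$ and the interval $\hat\theta^{\rm tr}\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has conditional coverage $1-\alpha+o_P(1)$.

In particular, a fixed model admits conditional inference if and only if $\varphi$ can be estimated in it with uniformly vanishing risk.

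Here $z_{1-\alpha/2}$ is the standard normal quantile. The proof is in Appendix B.1.

**Remark 3.3 (A combinatorial criterion).** Let $\mathcal F$ be a countable class of functions into $[-1,1]$. Let $\mathcal P$ contain all laws with $Y\in\{-1,1\}$, $\mu\in\mathcal F$ and arbitrary $P_Z$. This model is learnable if and only if the fat-shattering dimension of $\mathcal F$ is finite at every positive scale (Kearns and Schapire, 1994; Alon et al., 1997). By Theorem 3.2, that condition also characterizes conditional inference for the mean.

### 3.2 Randomized trials and replication

Randomization gives valid root-$n$ inference for bounded outcomes without any outcome model. That guarantee averages over assignments, including those with covariate imbalances different from the one observed. We now determine when it can be made conditional.

Let $\mathcal Q$ be a set of attribute laws and $\mathcal K$ a set of conditional laws of $Y\in[-1,1]$ given $Z$. Let $\mathcal P$ consist of all their combinations. A trial enrolls $2n$ units with i.i.d. attributes from a law in $\mathcal Q$, and treats a uniformly random half. Given the attributes and the assignment, responses are independent and follow an arbitrary member of $\mathcal K$ in each arm. With regression functions $\mu_0$ and $\mu_1$, the target is
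$$\tau_n=\frac1{2n}\sum_{i=1}^{2n}\{\mu_1(Z_i)-\mu_0(Z_i)\}.$$

**Corollary 3.4 (Conditioning in a trial).** Intervals for $\tau_n$ that uniformly have length $O_P(n^{-1/2})$ and coverage at least $1-\alpha-o_P(1)$, given the attributes and the assignment, exist if and only if $\nu(\mathcal P)=0$.

The same criterion governs prediction of what a replication will find.

**Corollary 3.5 (Replication).** Let $\mathcal P$ be any model, and replace the target $\theta_m^{\rm new}$ by the future sample mean $m^{-1}\sum_jY_j^{\rm new}$. Then Theorem 2.3 remains true. For $m\asymp n$, intervals satisfying (3.1) exist if and only if $\nu(\mathcal P)=0$.

Both corollaries are proved in Appendix B.2.

### 3.3 Smooth regression functions

In a learnable model, it is natural to ask how small $\delta$ can be before intervals must lengthen. Theorem 2.1 suggests that the answer depends on the regression risk at sample size $n\log(1/\delta)$. We construct an interval that achieves this, using a projection kernel of the kind found in Robins et al. (2008).

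Suppose $P_Z$ is known. Let $e_1=1,e_2,\dots,e_k$ be orthonormal in $L_2(P_Z)$, let $\Pi$ project onto their span, and put
$$w(z)=\sum_{l=1}^ke_l(z)\,\frac1m\sum_{j=1}^me_l(Z_j^{\rm new}).$$

**Proposition 3.6.** If $\|\mu-\Pi\mu\|_\infty\le a$, the interval
$$\frac1n\sum_iw(Z_i)Y_i\ \pm\Big\{\frac{\|w\|}{\sqrt{\alpha n}}+a\sqrt{\frac{2\log(2/\delta)}m}\Big\}$$
is $(\alpha,\delta)$-valid for $\theta_m^{\rm new}$. Moreover, $\mathbb E\|w\|^2\le1+k/m$.

**Example 1.3 Revisited.** Let $m=n$, with $k_n$ strata. Conditional inference is possible if and only if $k_n=O(n)$. Sufficiency follows from Proposition 3.6 with $a=0$. Necessity follows from Theorem 3.2(a), taking $n\ll N_n\ll k_n$ along a subsequence.

Now take $k=\lfloor\alpha nr/100\rfloor$ with $r$ large. For the interval above, the first term on the right of (2.2) is at most $1/5$. Yet risk below $1/2$ requires $N\ge k/2$ observations. Hence the order $nr$ in Theorem 2.1 cannot be reduced.

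**Theorem 3.7 (Minimax length).** Let $\mathcal P$ contain all laws with $Z$ uniform on $[0,1]^d$, $|Y|\le1$, and $\mu$ in the unit Hölder ball of order $\beta>0$. There is $r_0$ such that, for all $n\ge1$ and $r_0\le r\le m$,
$$\ell^*(n,m,\delta)\asymp\frac1{\sqrt n}+\sqrt{\frac rm}\,(nr)^{-\beta/(2\beta+d)}.$$
The constants and $r_0$ depend only on $(\alpha,\beta,d)$.

For $m=n$ in this range, root-$n$ length is therefore possible exactly when $\log(1/\delta)=O(n^{2\beta/d})$. Both results are proved in Appendix B.3.

## 4 Discussion

Conditional inference for one average over a new population is as hard as estimating the whole regression function. Any lower bound on the limiting regression risk of a model is thus a lower bound for conditional inference in it. This is compatible with pointwise asymptotic guarantees based on universally consistent regression. It shows that in an unlearnable model, no sample size makes those guarantees accurate for all laws at once.

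Several questions remain. The finite-sample results assume a bounded response, and Theorem 3.7 assumes a known attribute law. For growing models, Theorem 3.2 matches the two sample sizes only up to a factor that may diverge arbitrarily slowly. Example 1.3 with $k_n=n$ shows that this factor is needed in part (a). Algorithm 1 takes exponential time, and we make no claim about computational equivalence. Finally, when the old attributes are also conditioned on, our lower bound holds but we have not identified the exact constant.

## A Proofs of Results in Section 2

### A.1 Proof of the reduction

*Proof of Theorem 2.1.* We choose $\epsilon$ at the end, and take $A$ sufficiently large given $(\alpha,\epsilon)$. The bound on the sample size follows from (2.1). The letter $C$ denotes absolute constants. Write $\ell=\ell(\hat C,P)$, which we may assume finite, and $\lambda=\ell\sqrt{m/(2r)}$. Note that $2\alpha+5\kappa=1/2$.

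Draw the test attribute $Z$ from $P_Z$, together with an unobserved response. The array then consists of i.i.d. observations and is independent of $u$. Define $\hat h$ from this complete array even when $u\in V$. Let $\mathbf f$ and $\boldsymbol\mu$ be the arrays of values of $f$ and $\mu$.

**Step 1: Voting.** For $\mathbf z=(z_1,\dots,z_m)$, define $C^*(\mathbf z)$ as in Algorithm 1. Outside a set of $\mathbf z$ of probability at most $\delta$, the $K$ intervals cover $m^{-1}\sum_jf(z_j)$ independently, each with probability at least $1-\alpha$. Since $e^{-2\kappa^2K}\le\delta$, Hoeffding's inequality gives, for each fixed $I$,
$$\mathbb P\big(\bar{\mathbf f}(I)\notin C^*(Z_I)\big)\le2\delta.\tag{A.1}$$

Call an interval *short* if its length is at most $2\ell$. Let $\mathcal S$ be the set of $\mathbf z$ at which $\hat C$ is short with probability at least $1/2-\kappa$. By the definition of $\ell$, we have $1/2\le P_Z^m(\mathcal S)+1/2-\kappa$. Thus $P_Z^m(\mathcal S)\ge\kappa$.

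For $\mathbf z\in\mathcal S$, with probability at least $1-\delta$, at least $(1/2-2\kappa)K=(2\alpha+3\kappa)K$ of the intervals are short. Any two points of $C^*(\mathbf z)$ lie together in all but at most $(2\alpha+2\kappa)K$ intervals, so they then share a short one. Hence
$$\mathbb P\big(Z_I\in\mathcal S,\ {\rm diam}\,C^*(Z_I)>2\ell\big)\le\delta.\tag{A.2}$$

**Step 2: A good event.** Let $\mathcal E$ be the event that
$$\mathbf f\in\Lambda\quad\text{and}\quad\mathbb P_I\big({\rm diam}\,C^*(Z_I)\le2\ell\big)\ge\kappa/4 .$$
We claim that $\mathbb P(\mathcal E)\ge1-3\epsilon$. By (A.1) and Markov's inequality, $\mathbb P(\mathbf f\notin\Lambda)\le\epsilon$.

For fixed $I$, the $B$ cyclic shifts $I+k\mathbf 1\pmod B$ use disjoint cells. The fraction of these shifts whose attributes lie in $\mathcal S$ therefore has variance at most $1/(4B)$. Averaging over $I$ and applying Jensen's inequality gives the same variance bound for $\mathbb P_I(Z_I\in\mathcal S)$. By Chebyshev's inequality, this quantity is at least $\kappa/2$ except with probability $1/(\kappa^2B)\le\epsilon$.

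By (A.2) and Markov's inequality, $\mathbb P_I(Z_I\in\mathcal S,\ {\rm diam}\,C^*(Z_I)>2\ell)\le\kappa/4$ except with probability $4\delta/\kappa\le\epsilon$. The claim follows.

**Step 3: The list is close to a small convex hull.** Fix an outcome in $\mathcal E$ and put
$$\rho=\max_{g\in\Lambda}{\rm dist}\big(g^\circ,{\rm conv}(g_1^\circ,\dots,g_J^\circ)\big),\qquad W(I)=\max_{j}\bar g_j(I)-\min_j\bar g_j(I).$$
We bound $\mathbb E_IW$ from above and below.

If ${\rm diam}\,C^*(Z_I)\le2\ell$ and this set contains every $\bar g_j(I)$, then $W(I)\le2\ell$. Therefore
$$\mathbb P_I(W\le2\ell)\ge\kappa/4-2J\delta/\epsilon\ge\kappa/8 .$$
Changing one coordinate of $I$ changes $W$ by at most $4b/m$. The Efron–Stein inequality gives ${\rm Var}_I(W)\le4b^2/m$, and Chebyshev's inequality then gives
$$\mathbb E_IW\le2\ell+2b\sqrt{8/(\kappa m)}.\tag{A.3}$$

For the lower bound, write $\sqrt m\,\bar g_j(I)=a_j+S_j$, where $a_j$ does not depend on $I$ and $S_j=m^{-1/2}\sum_i(g_j^\circ)_{i,I_i}$. The vector $S$ is a sum of $m$ independent centered vectors with entries bounded by $2b/\sqrt m$. Its covariances are $\langle g_j^\circ,g_k^\circ\rangle_*$. Let $G$ be a centered Gaussian vector with these covariances. Apply Lemma C.2 to $(a,S)$ and to $(-a,-S)$. Since $\log J\le r$,
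$$\begin{aligned}\sqrt m\,\mathbb E_IW&\ge\mathbb E\max_j(a_j+G_j)+\mathbb E\max_j(-a_j+G_j)-12b\,r^{2/3}m^{-1/6}\\&\ge2\,\mathbb E\max_jG_j-12b\,r^{2/3}m^{-1/6}.\end{aligned}\tag{A.4}$$

By the greedy choice, each $g_j^\circ$ with $j\ge2$ is at distance at least $\rho$ from the convex hull of its predecessors. For large $A$ we have $J\ge J_0(\epsilon)$ and $\log J\ge(1-\epsilon)^2r$, where $J_0$ is the constant of Lemma C.1. That lemma gives $\mathbb E\max_jG_j\ge(1-\epsilon)^2\rho\sqrt{2r}$. Combining this with (A.3) and (A.4),
$$(1-\epsilon)^2\rho\le\lambda+\frac{2b}{\sqrt{\kappa r}}+5b\Big(\frac rm\Big)^{1/6}\le\lambda+\epsilon b$$
for large $A$. Row centering is an orthogonal projection, so $\rho\le2b$. We conclude that $\rho\le\lambda+5\epsilon b$ on $\mathcal E$.

**Step 4: Approximation by $H$.** The distance from $\mathbf f^\circ$ to ${\rm conv}(g_1^\circ,\dots,g_J^\circ)$ is at most $\rho$ on $\mathcal E$, and at most $2b$ always. The set $H$ contains the translate of this hull by the constant $\mathbb Ef(Z)$. Each row mean of $\mathbf f$ differs from that constant by at most $b^2/B\le\epsilon b^2$ in mean square. Also $\mathbb E\|\mathbf f-\boldsymbol\mu\|_*^2=\|f-\mu\|^2$. Minkowski's inequality yields
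$$\big(\mathbb E\,{\rm dist}(\boldsymbol\mu,H)^2\big)^{1/2}\le\lambda+5\epsilon b+2b\sqrt{3\epsilon}+b\sqrt\epsilon+\|f-\mu\|.\tag{A.5}$$

**Step 5: Validation.** Condition on the $K$ samples, their seeds, and the attributes in the array. This fixes $H$, while the responses $Y_v$ remain independent with means $\boldsymbol\mu_v$. Let $L(h)=s^{-1}\sum_{v\in V}(Y_v-h_v)^2$. With $x=h-\boldsymbol\mu$,
$$L(h)-L(\boldsymbol\mu)-\|x\|_*^2=\Big\{\frac1s\sum_{v\in V}x_v^2-\|x\|_*^2\Big\}-\frac2s\sum_{v\in V}(Y_v-\boldsymbol\mu_v)x_v .$$
Let $\Delta$ be the supremum over $h\in H$ of the absolute value of this expression. Each such $x$ is a convex combination of $2J$ fixed arrays $x^{(j)}$ with entries bounded by $4b$. Hence
$$\Delta\le\max_{j,k}\Big|\frac1s\sum_{v\in V}x_v^{(j)}x_v^{(k)}-\langle x^{(j)},x^{(k)}\rangle_*\Big|+2\max_j\Big|\frac1s\sum_{v\in V}(Y_v-\boldsymbol\mu_v)x_v^{(j)}\Big|.$$
Every variable inside an absolute value is centered and sub-Gaussian with variance factor at most $Cb^2/s$. For the first maximum, this uses that Hoeffding's moment generating function bound also holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb E\Delta\le Cb\sqrt{r/s}\le C\epsilon b^2$. Since $\hat h$ minimizes $L$ over $H$,
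$$\|\hat h-\boldsymbol\mu\|_*^2\le{\rm dist}(\boldsymbol\mu,H)^2+2\Delta.\tag{A.6}$$

**Step 6: The test point.** The cell $u$ is uniform and independent of $(\hat h,\boldsymbol\mu,V)$. Moreover $\mathbb P(u\in V)=s/(mB)\le\epsilon$. Therefore
$$\mathbb E\|\hat\mu-\mu\|^2=\mathbb E\big(\hat\mu(Z)-\mu(Z)\big)^2\le\mathbb E\|\hat h-\boldsymbol\mu\|_*^2+\epsilon b^2 .$$
By (A.5) and (A.6), the square root of the right side is at most $\lambda+\|f-\mu\|+Cb\sqrt\epsilon$. Choosing $\epsilon$ with $C\sqrt\epsilon\le\eta$ proves (2.2). $\square$

### A.2 Proof of the exact price

*Proof of Theorem 2.3.* Fix $\eta\in(0,1)$. Eventually $A\le r\le m/A$. Apply Theorem 2.1, with $f=\mu$ and $b=1$, to any method that is valid throughout $\mathcal P$. Since $R(N)\ge\nu$ for all $N$, we obtain $\sqrt\nu\le\ell^*\sqrt{m/(2r)}+\eta$. This is the lower bound.

For the upper bound, take a $[-1,1]$-valued estimator that uses a fixed number of observations and has risk at most $\nu+\eta$ throughout $\mathcal P$. Let $\hat\mu$ be the average of $k$ independent copies. By convexity, its loss is at most the average of their losses, which lie in $[0,4]$. For a sufficiently large fixed $k$, Chebyshev's inequality shows that $\mathcal G=\{\|\hat\mu-\mu\|^2\le\nu+2\eta\}$ has probability at least $1-\alpha/3$.

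The assumptions imply $n\to\infty$, so eventually $n'\ge n/2$ observations remain unused. Summing over these, set
$$\hat\theta=\frac1m\sum_j\hat\mu(Z_j^{\rm new})+\frac1{n'}\sum_i\big(Y_i-\hat\mu(Z_i)\big).$$
Then $\hat\theta-\theta_m^{\rm new}=U_1+U_2$. Here $U_1$ is the average of $(\hat\mu-\mu)(Z_j^{\rm new})$ and $U_2$ is the average of $Y_i-\hat\mu(Z_i)$, each centered given $\hat\mu$. The two centering constants cancel.

Since $\mathbb EU_2^2\le8/n$, we have $|U_2|\le\sqrt{24/(\alpha n)}$ with probability at least $1-\alpha/3$. This event and $\mathcal G$ are independent of $Z^{\rm new}$. Put
$$t=r+\log(6/\alpha),\qquad x=\sqrt{2(\nu+2\eta)t/m}+4t/(3m).$$
Bernstein's inequality gives $\mathbb P(\mathcal G,|U_1|>x)\le2e^{-t}=\alpha\delta/3$. By Markov's inequality, the conditional probability of this event given $Z^{\rm new}$ exceeds $\alpha/3$ with probability at most $\delta$.

Thus $\hat\theta\pm\{x+\sqrt{24/(\alpha n)}\}$ is $(\alpha,\delta)$-valid. Its half-length multiplied by $\sqrt{m/(2r)}$ tends to $\sqrt{\nu+2\eta}$. Letting $\eta\to0$ completes the proof. $\square$

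## B Proofs of Results in Section 3

### B.1 General parameters

*Proof of Theorem 3.2.* (a) Fix $\alpha'\in(\alpha,1/4)$. Because (3.1) holds along every sequence, the conditional coverage falls below $1-\alpha'$ with uniformly vanishing probability. For the same reason, there is a constant $L_0$ with $\sup_P\ell(\hat C_n,P)\le L_0/\sqrt n$ for large $n$.

Fix $T\ge\max(M,2)$, put $\eta=T^{-2}$, and fix $r\ge A(\alpha',\eta)$. Define
$$f=\theta^0+{\rm clip}_T\varphi-\mathbb E\,{\rm clip}_T\varphi(Z),\qquad e=\theta^0+\varphi-f .$$
Then $|f|\le3T$. The function $e$ has mean zero, bounded fourth moment, and $\|e\|\le\|\varphi^2\|/T\le M^2/T$. Let $\Phi$ be the standard normal distribution function. The Lyapunov central limit theorem, or Chebyshev's inequality along subsequences with $\|e\|\to0$, gives uniformly
$$\mathbb P\Big(\Big|\frac1m\sum_je(Z_j^{\rm new})\Big|>\frac{M^2}T\sqrt{\frac{2r}m}\Big)\le2\big(1-\Phi(\sqrt{2r})\big)+o(1).$$
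The constant on the right is strictly smaller than $e^{-r}$.

Widen $\hat C_n$ on each side by $n^{-1/2}+(M^2/T)\sqrt{2r/m}$. By the last display and Assumption 3.1(ii), for large $n$ the widened method is $(\alpha',e^{-r})$-valid for $m^{-1}\sum_jf(Z_j^{\rm new})$ throughout $\mathcal P_n$.

Compute $\hat\theta_n$ and $\hat\phi$ on an auxiliary sample of size $n$, and condition on that sample. Use the response $Y={\rm clip}_{3T}(\hat\theta_n+\hat\phi(D))$, and let $\mu$ be its regression function. Clipping is a contraction, and clipping $\theta^0+\phi$ changes it by at most $\phi^2/T$. Jensen's inequality therefore gives
$$\|\mu-\theta^0-\varphi\|\le M^2/T+o_P(1),\qquad\|\mu-f\|\le2M^2/T+o_P(1).$$
Both left sides are bounded, so the remainders can be taken to vanish in mean square.

Apply Theorem 2.1 with $b=1$ after dividing $Y$, $f$ and the intervals by $3T$, and scale the output back. The estimator $\hat\varphi=\hat\mu-{\rm clip}_M\hat\theta_n$ uses $O(n)$ observations for fixed $T$ and $r$. Uniformly,
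$$\big(\mathbb E\|\hat\varphi-\varphi\|^2\big)^{1/2}\le(L_0+1)\sqrt{\frac m{2rn}}+\frac{4M^2+3}T+o(1).$$
If $N_n/n\to\infty$, this estimator is eventually available from $N_n$ observations. Let $n\to\infty$, then $r\to\infty$, then $T\to\infty$.

(b) We follow the argument of Jin and Rothenhäusler (2021) along an arbitrary sequence $P_n$. Given $\hat\varphi^{(k)}$, the averages of $\hat\varphi^{(k)}-\varphi$ over $Z^{\rm new}$ and over $\mathcal I_k$ have the same mean. Their difference has second moment $O(\mathbb E\|\hat\varphi^{(k)}-\varphi\|^2/n)=o(1/n)$. By Assumption 3.1(ii),
$$\hat\theta^{\rm tr}-\theta_m^{\rm new}=\frac1n\sum_i\{\phi(D_i)-\varphi(Z_i)\}+o_P(n^{-1/2}).$$
The leading term is independent of $Z^{\rm new}$ and has variance $\sigma^2/n\le M^2/n$. By Markov's inequality, an event of probability $o(1)$ has conditional probability $o_P(1)$. Chebyshev's inequality now shows that $\hat\theta^{\rm tr}\pm2M/\sqrt{\alpha n}$ satisfies (3.1).

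By the triangle inequality in the empirical $L_2$ norm, $\hat\sigma$ differs by $o_P(1)$ from the empirical norm of $\phi-\varphi$. That norm is $\sigma+o_P(1)$ by the fourth moment bound. If $\sigma$ is bounded away from zero, the Lyapunov theorem gives the stated coverage.

For a fixed model, the minimax risk is nonincreasing in $N$, so (a) and (b) give the equivalence. $\square$

### B.2 Trials and replication

*Proof of Corollary 3.4.* Suppose such intervals exist, and consider a transductive problem in $\mathcal P$ with $m=n$ and regression function $\mu_0$. Interleave the old and new units at random, calling the old units controls and the new units treated. Simulate the treated responses from a fixed member of $\mathcal K$, whose regression function $\mu_1$ is known. This produces a trial in the model, and
$$\theta_n^{\rm new}=\frac1n\sum_{i=1}^{2n}\mu_1(Z_i)-2\tau_n-\frac1n\sum_{i\ {\rm control}}\mu_0(Z_i).$$
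Given the attributes and assignment, the mean control response is within $t/\sqrt n$ of the last average with probability at least $1-t^{-2}$. Choose $t$ with $\alpha+t^{-2}<1/4$. The trial interval then yields an interval for $\theta_n^{\rm new}$. Taking conditional expectations given $Z^{\rm new}$ shows that it satisfies (3.1) with $\alpha+t^{-2}$ in place of $\alpha$. Theorem 3.2 gives $\nu=0$, since $\mu_0=\theta^0+\varphi$ and $\theta^0$ is estimated by the sample mean.

Conversely, let $\nu=0$. For each arm $a$, fit a $[-1,1]$-valued $\hat\mu_a$ with uniformly vanishing risk on the first $N=\lfloor n^{1/4}\rfloor$ units of that arm. Put
$$\hat\theta_a=\frac1{2n}\sum_{i=1}^{2n}\hat\mu_a(Z_i)+\frac1n\sum_{i\text{ in arm }a}\big(Y_i-\hat\mu_a(Z_i)\big).$$
Then
$$\hat\theta_a-\frac1{2n}\sum_{i=1}^{2n}\mu_a(Z_i)=\frac1n\sum_{i\text{ in arm }a}\big(Y_i-\mu_a(Z_i)\big)+\frac1{2n}\sum_{i=1}^{2n}\pm(\hat\mu_a-\mu_a)(Z_i),$$
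with $n$ signs of each kind. Conditioning on the assignment and the training units shows that the last term has second moment $O(N^2/n^2+\mathbb E\|\hat\mu_a-\mu_a\|^2/n)=o(1/n)$. The first terms for the two arms are conditionally independent and centered, with total variance at most $2/n$. Hence $\hat\theta_1-\hat\theta_0\pm2/\sqrt{\alpha n}$ has the required coverage. $\square$

*Proof of Corollary 3.5.* Given $Z^{\rm new}$, the future sample mean is within $1/\sqrt{tm}$ of $\theta_m^{\rm new}$ with probability at least $1-t$. Widening by this amount turns an $(\alpha,\delta)$-valid method for either target into an $(\alpha+t,\delta)$-valid method for the other. Theorems 2.3 and 3.2 hold at every level in $(0,1/4)$, so a small fixed $t$ gives both claims. $\square$

### B.3 Smooth regression functions

*Proof of Proposition 3.6.* Given $Z^{\rm new}$, the center of the interval has mean $m^{-1}\sum_j\Pi\mu(Z_j^{\rm new})$ and variance at most $\|w\|^2/n$. Chebyshev's inequality accounts for the first part of the half-length. The function $\mu-\Pi\mu$ has mean zero because $e_1=1$. By Hoeffding's inequality, its average over $Z^{\rm new}$ exceeds the second part in absolute value with probability at most $\delta$. Finally, orthonormality gives $\mathbb E\|w\|^2=1+(k-1)/m$. $\square$

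*Proof of Theorem 3.7.* For the upper bound, use piecewise polynomials of degree less than $\beta$ on a regular grid, with total dimension $k$. Projection onto these polynomials is bounded in the supremum norm, so Taylor's theorem gives $a\lesssim k^{-\beta/d}$. By Proposition 3.6 and Markov's inequality,
$$\ell^*\lesssim n^{-1/2}+\sqrt{k/(nm)}+k^{-\beta/d}\sqrt{r/m}.$$
Take $k\asymp(nr)^{d/(2\beta+d)}$.

For the lower bound, let $Y\in\{-1,1\}$. First compare $\mu\equiv0$ with $\mu\equiv c/\sqrt n$, where $c$ is small enough that the two laws of the data are within total variation distance $\kappa$. Under the first law, a valid interval contains both $0$ and $c/\sqrt n$ with probability at least $1-2\alpha-2\delta-\kappa$. This exceeds $1/2$ when $\delta\le\kappa$, so $\ell^*\ge c/(2\sqrt n)$.

Next, divide $[0,1]^d$ into $k$ equal cubes. On each cube place a rescaled copy of a fixed smooth bump, with height $b=c_0k^{-\beta/d}$ and an arbitrary sign. For small $c_0\le1/2$, all these functions lie in the Hölder ball. Changing one sign gives Kullback–Leibler divergence $O(b^2/k)$ per observation. By Assouad's lemma (Tsybakov, 2009), there are $c_1,c_2\in(0,1)$ depending only on $(\beta,d)$ such that the minimax risk in this submodel is at least $c_1^2b^2$ whenever $Nb^2\le c_2k$.

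Let $A=A(\alpha,c_1/2)$ and $r_0=\max\{A^2,\log(1/\kappa)\}$. Choose $k$ to be the smallest $d$th power with $3Anr\,b^2\le c_2k$. Then $b\asymp(nr)^{-\beta/(2\beta+d)}$, and it remains to prove $\ell^*\gtrsim b\sqrt{r/m}$.

If $m>nr$ or $b^2<1/n$, then $b\sqrt{r/m}\le n^{-1/2}$ and we are done. Otherwise, apply Theorem 2.1 with $r'=r/A\in[A,m/A]$. This is allowed because validity is preserved when $\delta$ increases. The estimator uses at most $3Anr$ observations, so
$$c_1b\le\ell^*\sqrt{Am/(2r)}+c_1b/2 .$$
Rearranging completes the proof. $\square$

## C Auxiliary Results

The first lemma is the source of the sharp constant. Points that are $\rho$-far from the convex hulls of their predecessors contain a large subset that is almost $\sqrt2\rho$-separated. The factor $\sqrt2$ is the one in Jung's theorem for Hilbert space.

**Lemma C.1.** Let $x_1,\dots,x_J$ lie in a Euclidean space, with each $x_j$, $j\ge2$, at distance at least $\rho$ from ${\rm conv}(x_1,\dots,x_{j-1})$. Let $G$ be centered Gaussian with $\mathbb EG_jG_k=\langle x_j,x_k\rangle$. For each $\epsilon\in(0,1)$ there is $J_0(\epsilon)\ge2$ such that, if $J\ge J_0(\epsilon)$,
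$$\mathbb E\max_jG_j\ge(1-\epsilon)\rho\sqrt{2\log J}.$$

*Proof.* We may assume $\rho>0$. Call two points *close* if their squared distance is less than $2(1-\epsilon)\rho^2$. Suppose a point $x$ of the sequence has close predecessors $y_1,\dots,y_k$, listed in order, with $k\ge1$. Let $\bar y_i$ be the mean of the first $i$ of them. The updating formula for a sum of squares gives
$$\sum_{i=1}^k\|y_i-\bar y_k\|^2=\sum_{i=2}^k\Big(1-\frac1i\Big)\|y_i-\bar y_{i-1}\|^2\ge(k-2\sqrt k)\rho^2 .$$
Consequently,
$$2(1-\epsilon)\rho^2>\frac1k\sum_i\|x-y_i\|^2=\|x-\bar y_k\|^2+\frac1k\sum_i\|y_i-\bar y_k\|^2\ge\Big(2-\frac2{\sqrt k}\Big)\rho^2,$$
so $k<\epsilon^{-2}$. Color the points in order, giving each a color not used by its close predecessors. This needs at most $2\epsilon^{-2}$ colors. Some color class thus has $J'\ge\epsilon^2J/2$ points, no two of which are close.

The Sudakov–Fernique inequality states that if two centered Gaussian vectors satisfy $\mathbb E(G_j-G_k)^2\ge\mathbb E(G'_j-G'_k)^2$ for all $j,k$, then $\mathbb E\max G_j\ge\mathbb E\max G'_j$. Apply it on this color class, with independent $G'_j\sim N(0,(1-\epsilon)\rho^2)$. The expected maximum of $J'$ independent standard normals is $(1+o(1))\sqrt{2\log J'}$. It exceeds $\sqrt{1-\epsilon}\sqrt{2\log J}$ once $J$ is large in terms of $\epsilon$. $\square$

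The second lemma is a standard interpolation bound, in the style of Chernozhukov et al. (2013). We prove the form we need.

**Lemma C.2.** Let $J\ge2$, and let $\xi_1,\dots,\xi_m$ be independent centered vectors in $\mathbb R^J$ with $\|\xi_i\|_\infty\le\tau$. Let $S=\sum_i\xi_i$, and let $G$ be centered Gaussian with the same covariance. For every $a\in\mathbb R^J$,
$$\Big|\mathbb E\max_j(a_j+S_j)-\mathbb E\max_j(a_j+G_j)\Big|\le3\tau m^{1/3}(\log J)^{2/3}.$$

*Proof.* For $\omega>0$, let $F(x)=\omega^{-1}\log\sum_je^{\omega(a_j+x_j)}$. Then
$$0\le F(x)-\max_j(a_j+x_j)\le\omega^{-1}\log J.$$
The derivative $D^3F(x)[u,v,w]$ is $\omega^2$ times the mixed third central moment of $u,v,w$ under the probability on $[J]$ proportional to $e^{\omega(a_j+x_j)}$. By the Cauchy–Schwarz inequality, its absolute value is at most $2\omega^2\|u\|_\infty\|v\|_\infty\|w\|_\infty$.

Take $G$ independent of $S$, and let $\xi_i'$ be further independent copies of the $\xi_i$. Put $X_t=\sqrt tS+\sqrt{1-t}\,G$. Gaussian integration by parts gives
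$$\frac d{dt}\mathbb EF(X_t)=\frac12\sum_i\Big\{t^{-1/2}\,\mathbb E\,DF(X_t)[\xi_i]-\mathbb E\,D^2F(X_t)[\xi_i',\xi_i']\Big\}.$$
Expand both terms around $X_t^{(i)}=X_t-\sqrt t\,\xi_i$, which is independent of $\xi_i$ and $\xi_i'$. Each equals $\mathbb E\,D^2F(X_t^{(i)})[\xi_i,\xi_i]$, up to errors of at most $\omega^2\tau^3$ and $2\omega^2\tau^3$ respectively. Integrating over $t\in(0,1)$ bounds the difference of expected maxima by
$$\omega^{-1}\log J+\tfrac32m\omega^2\tau^3.$$
Taking $\omega=\tau^{-1}(m^{-1}\log J)^{1/3}$ gives the result. $\square$
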